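# A Short Proof of the Convergence Rate Estimates for Incremental Subgradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider incremental subgradient methods for minimizing a sum of $m$ convex functions. Nedić and Bertsekas estimated their convergence rate for cyclic and for randomized selection of the components. They found that, with a constant stepsize, randomization improves the error bound by a factor of $m$.

In this paper, we derive the estimates for both orders, with the same constants, from one inequality that holds for every sequence of components. Randomness enters only through the expected number of times each component is used. No supermartingale convergence theorem, auxiliary process, or quoted lemma on sequences is needed. The argument also covers the diminishing and dynamic stepsize rules. A few secondary estimates are false as originally stated, and for these we give counterexamples and corrected versions.

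**Keywords:** nondifferentiable optimization, incremental subgradient methods, randomization, convergence rate.

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in X, \tag{1}$$

with convex components $f_i:\Re^n\to\Re$ and a nonempty closed convex set $X\subset\Re^n$. We write $f^*$ for the optimal value, $X^*$ for the optimal set, and $\mathcal P_X$ for the projection on $X$.

An incremental subgradient method uses one component per step. We group the steps into *blocks* of a fixed length $M\ge1$. Starting from a given $x_0\in X$, block $k$ uses a stepsize $\alpha_k\ge0$ and its own indices $i_1,\ldots,i_M$ to compute

$$\psi_0=x_k,\qquad \psi_j=\mathcal P_X[\psi_{j-1}-\alpha_kg_j],\quad j=1,\ldots,M,\qquad x_{k+1}=\psi_M, \tag{2}$$

where $g_j\in\partial f_{i_j}(\psi_{j-1})$. In the *cyclic method*, $M=m$ and every index occurs once per block. In the *randomized method*, all indices are independent and uniformly distributed on $\{1,\ldots,m\}$.

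Such methods go back to Kibardin [6]. Nedić and Bertsekas studied their convergence in [11] and their convergence rate in [10]. We take as the main theorem of [10] the comparison made by its Propositions 2.3 and 3.3. Let $C$ bound the subgradients, let $d_0=dist(x_0,X^*)$, and fix a stepsize $\alpha>0$ and a tolerance $\epsilon>0$. Then:

- The cyclic method attains a value of at most $f^*+(\alpha m^2C^2+\epsilon)/2$ within $\lfloor d_0^2/(\alpha\epsilon)\rfloor$ cycles.
- With probability 1, the randomized method attains a value of at most $f^*+(\alpha mC^2+\epsilon)/2$, and the expected number of steps is at most $md_0^2/(\alpha\epsilon)$.

We prove this theorem, and we also treat every other numbered rate estimate of [10].

The analysis in [10] proves three basic inequalities: one for a cycle, one for a random step, and one for a random block. Consequences are then drawn separately for the two orders, and the randomized iteration counts use a terminated process and the supermartingale convergence theorem. The survey of Bertsekas [1] also treats the two orders separately.

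Our simplification is to move all function values back to the start of the block *before* taking any expectation. The indices then appear only through their frequencies, so the computation needed for the cyclic method settles the randomized method as well.

The closest work in spirit is that of Boţ and Böhm [2], whose mirror descent method with random sweeping includes a deterministic method as a special case. Wang and Bertsekas [14] handle several sampling schemes by a coupled convergence theorem. Johnstone and Moulin [5] transfer estimates from the ordinary subgradient method to the cyclic one. Liu and Zhou [9] allow general index sequences, and obtain finer bounds for reshuffling by a longer analysis.

The individual tools below are known. For the cyclic order alone, the proof of Proposition 2.1(a) is a condensed form of the computation in [10], [11], and we claim no new idea there. The summation in Proposition 2.1(b) is the additive drift argument (He and Yao [4]; see Lengler [8]). The recursions in Sections 2.2 and 2.3 were studied by Chung [3] and Polyak [13], and polynomial weights are a standard way to sum the former (see, e.g., Lacoste-Julien, Schmidt, and Bach [7]). Our claim of simplicity concerns the result as a whole, for which we know of no shorter proof.

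Section 2 proves the estimates for method (2). Section 3 specializes them to the two orders and gives the corrections. The main theorem requires only Propositions 2.1 and 2.2(a), and the first two paragraphs of Section 3.1.

## 2 Estimates for Convergence Rate of the Block Method

The indices may be deterministic or random. Each subgradient is determined by the indices selected so far, and $\alpha_k$ is determined by the indices of the blocks preceding block $k$. Thus $x_k$ takes finitely many values. We denote by $E_k$ the expectation conditioned on the indices of the blocks preceding block $k$, and we put

$$d_k=dist(x_k,X^*),\qquad \Delta_k=f(x_k)-f^*.$$

The following assumptions are in force in all of this section.

**Assumption 2.1:** (Subgradient Boundedness). For some $C>0$, every subgradient used in Eq. (2) has norm at most $C$, and every $f_i$ has a subgradient of norm at most $C$ at every $x_k$.

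**Assumption 2.2:** (Solvability). We have $X^*\ne\emptyset$.

**Assumption 2.3:** (Equal Frequencies). The number $n_{i,k}$ of occurrences of index $i$ in block $k$ satisfies $E_k\{n_{i,k}\}=M/m$ for all $i$ and $k$.

Define

$$G=mC,\qquad t_k=\frac{M\alpha_k}{m},\qquad z_k=t_k(2\Delta_k-G^2t_k).$$

The next proposition says that a block obeys the same estimate as one ordinary subgradient step for $f$, with stepsize $t_k$ and subgradient bound $G$. By a *stopping time* we mean a random $K\in\{0,1,\ldots,\infty\}$ such that the blocks preceding block $k$ determine whether $k<K$.

**Proposition 2.1:**

(a) For all $k$,

$$E_k\{d_{k+1}^2\}\le d_k^2-z_k. \tag{3}$$

(b) If $K$ is a stopping time and $z_k\ge0$ for all $k<K$, then

$$E\Big\{\sum_{k<K}z_k\Big\}\le d_0^2.$$

In particular, if $z_k\ge c$ for all $k<K$, with a constant $c>0$, then $E\{K\}\le d_0^2/c$.

**Proof:** (a) Let $y$ be the point of $X^*$ nearest to $x_k$, and write $\alpha=\alpha_k$. The projection is nonexpansive, so each step moves the iterate by at most $\alpha C$. Using a subgradient of norm at most $C$ at $x_k$, we obtain for all $i$ and $j$

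$$f_i(\psi_{j-1})\ge f_i(x_k)-(j-1)\alpha C^2.$$

Nonexpansiveness, the subgradient inequality for $g_j$, and this bound give

$$\begin{aligned}
\|\psi_j-y\|^2-\|\psi_{j-1}-y\|^2&\le-2\alpha g_j'(\psi_{j-1}-y)+\alpha^2C^2\\
&\le-2\alpha\big(f_{i_j}(x_k)-f_{i_j}(y)\big)+(2j-1)\alpha^2C^2.
\end{aligned}$$

The first $M$ odd numbers add up to $M^2$. Hence, for every sequence of indices,

$$d_{k+1}^2\le d_k^2-2\alpha\sum_{i=1}^m n_{i,k}\big(f_i(x_k)-f_i(y)\big)+M^2\alpha^2C^2.$$

Given the preceding blocks, only the $n_{i,k}$ on the right are random. Replacing them by their mean $M/m$ gives Eq. (3).

(b) Let $I_k$ be the indicator of the event $k<K$. Multiplying Eq. (3) by $I_k$ and using $I_{k+1}\le I_k$, we obtain

$$E\{I_kz_k\}\le E\{I_kd_k^2\}-E\{I_{k+1}d_{k+1}^2\}.$$

Now sum over $k$. **Q.E.D.**

Below, "the first $k$" with a given property means $\infty$ if there is none. A finite bound on its expectation therefore shows that such a $k$ exists with probability 1.

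Some estimates assume that, for some $\mu>0$,

$$f(x)-f^*\ge\mu\big(dist(x,X^*)\big)^2,\qquad\forall\,x\in X. \tag{4}$$

With the notation $u_k=E\{d_k^2\}$, Eq. (3) then yields

$$u_{k+1}\le(1-2\mu t_k)u_k+G^2t_k^2. \tag{5}$$

### 2.1 Constant Stepsize Rule

Part (a) of the following proposition contains both halves of the main theorem.

**Proposition 2.2:** Let $t_k=t>0$ for all $k$.

(a) For $\epsilon>0$, let $K$ be the first $k$ with $\Delta_k\le(tG^2+\epsilon)/2$. Then

$$E\{K\}\le\frac{d_0^2}{t\epsilon}.$$

(b) If Eq. (4) holds and $2\mu t\le1$, then for all $k$

$$E\{d_k^2\}\le(1-2\mu t)^kd_0^2+\frac{tG^2}{2\mu}.$$

**Proof:** (a) For $k<K$ we have $z_k>t\epsilon$, so Proposition 2.1(b) applies.

(b) With $a=tG^2/(2\mu)$, Eq. (5) reads $u_{k+1}-a\le(1-2\mu t)(u_k-a)$. Iterate this inequality. **Q.E.D.**

### 2.2 Diminishing Stepsize Rule

For a stepsize proportional to $1/(k+1)$, a suitable weight makes Eq. (5) telescope.

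**Proposition 2.3:** Let Eq. (4) hold, and let $t_k=T/(k+1)$ with $T>0$. Put $p=2\mu T$ and $b=T^2G^2$. Then for all $k\ge1$

$$E\{d_k^2\}\le\begin{cases}
\dfrac{1}{(k+1)^p}\Big(d_0^2+2^pb\,\dfrac{2-p}{1-p}\Big)&\text{if }p<1,\\[3mm]
\dfrac{b(1+\ln k)}{k}&\text{if }p=1,\\[3mm]
\dfrac{b}{(p-1)k}+\dfrac{b}{k^2}&\text{if }p>1.
\end{cases}$$

**Proof:** By Eq. (5), $u_k\le(1-p/k)u_{k-1}+b/k^2$.

If $p<1$, then $(1-p/k)(1+1/k)^p\le e^{-p/k}e^{p/k}=1$, so

$$(k+1)^pu_k\le k^pu_{k-1}+2^pb\,k^{p-2}.$$

Sum these inequalities and use $\sum_{j\ge1}j^{p-2}\le1+1/(1-p)$.

If $p\ge1$, then $1-p/k\le(1-1/k)^p$ by Bernoulli's inequality, so

$$k^pu_k\le(k-1)^pu_{k-1}+b\,k^{p-2}.$$

Hence $k^pu_k\le b\sum_{j=1}^kj^{p-2}$. By comparison with an integral, the sum is at most $1+\ln k$ if $p=1$, and at most $k^{p-1}/(p-1)+k^{p-2}$ if $p>1$. **Q.E.D.**

### 2.3 Dynamic Stepsize Rule for Known $f^*$

The dynamic rules, which are variants of Polyak's stepsize (see [13]), have the form

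$$t_k=\frac{\gamma_ks_k}{G^2},\qquad s_k=f(x_k)-f_k^{\rm lev}\ge0,\qquad 0<\underline\gamma\le\gamma_k\le\overline\gamma<2. \tag{6}$$

Here $f_k^{\rm lev}$ is a target level, and all parameters of the rule are determined by the preceding blocks. Put $\kappa=\underline\gamma(2-\overline\gamma)/G^2$. Whenever $f_k^{\rm lev}\ge f^*$, we have $s_k\le\Delta_k$, and therefore

$$z_k\ge\frac{\gamma_k(2-\gamma_k)s_k\Delta_k}{G^2}\ge\kappa s_k^2. \tag{7}$$

We first take $f_k^{\rm lev}=f^*$. If $d_0=0$, the method then does not move, so we suppose that $d_0>0$.

**Proposition 2.4:** Let the stepsize be given by Eq. (6) with $f_k^{\rm lev}=f^*$.

(a) We have $\liminf_{k\to\infty}\sqrt k\,E\{\Delta_k\}=0$.

(b) For $\epsilon>0$, let $K$ be the first $k$ with $\Delta_k\le\epsilon$. Then $E\{K\}\le d_0^2/(\kappa\epsilon^2)$.

(c) If $f(x)-f^*\ge\mu\big(dist(x,X^*)\big)^{1+q}$ on $X$, where $\mu>0$ and $q\ge0$, then

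$$E\{d_k\}\le\begin{cases}
d_0\,(1-\kappa\mu^2)^{k/2}&\text{if }q=0,\\[1mm]
d_0\,\big(1+q\kappa\mu^2d_0^{2q}k\big)^{-1/(2q)}&\text{if }q>0.
\end{cases}$$

**Proof:** By Eq. (7), $z_k\ge\kappa\Delta_k^2$, so Proposition 2.1(b) gives (b). With $K=\infty$, it gives $\sum_k(E\{\Delta_k\})^2<\infty$. This implies (a), because $\sum_k1/k$ diverges.

For (c), Eq. (3) and Jensen's inequality yield

$$0\le u_{k+1}\le u_k-\kappa\mu^2u_k^{1+q}.$$

If $q=0$, the case $k=0$ shows that $1-\kappa\mu^2\ge0$, and we iterate. If $q>0$, then as long as $u_{k+1}>0$, the convexity of $u\mapsto u^{-q}$ gives

$$u_{k+1}^{-q}\ge u_k^{-q}+qu_k^{-q-1}(u_k-u_{k+1})\ge u_k^{-q}+q\kappa\mu^2,$$

and we sum. In both cases we conclude with $E\{d_k\}\le\sqrt{u_k}$. **Q.E.D.**

### 2.4 Dynamic Stepsize Rule for Unknown $f^*$

Let $f_k^{\rm rec}=\min_{j\le k}f(x_j)$. Two procedures for adjusting the target level are considered in [10]. We need only the properties stated in the following two hypotheses.

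**Proposition 2.5:** Let the stepsize be given by Eq. (6).

(a) Suppose that $f_k^{\rm lev}=f_k^{\rm rec}-\delta_k$, where $\delta_k\ge\delta>0$. Let $K$ be the first $k$ with $f_k^{\rm rec}\le f^*+\delta_k$. Then $E\{K\}\le d_0^2/(\kappa\delta^2)$.

(b) Suppose that $f_k^{\rm rec}-\delta_k\le f_k^{\rm lev}\le f(x_k)-\delta_k/2$, where $0<\delta_k\le\delta_0$. Let $K$ be the first $k$ with $\Delta_k\le\delta_0$. Then

$$E\Big\{\sum_{k<K}\gamma_k(2-\gamma_k)\delta_k^2\Big\}\le2G^2d_0^2.$$

**Proof:** In both cases $f_k^{\rm lev}>f^*$ for $k<K$, so Eq. (7) holds. For these $k$ we have $s_k\ge\delta$ in (a), and $s_k\Delta_k\ge\delta_k^2/2$ in (b). Apply Proposition 2.1(b). **Q.E.D.**

## 3 The Cyclic and the Randomized Methods

### 3.1 Recovering the Estimates

Both methods satisfy Assumption 2.3, and all rate estimates of [10] assume that $X^*\ne\emptyset$. For the cyclic method, [10] bounds by $C$ all subgradients of $f_i$ at $x_k$ and at $\psi_{i-1}$, which implies Assumption 2.1. For the randomized method, it bounds only the subgradients actually used, with probability 1. This suffices: given any of the finitely many possible values of $x_k$, each $f_i$ is used at that point with probability at least $1/m$, so it has a subgradient of norm at most $C$ there.

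Now apply Proposition 2.2(a). For the cyclic method, $t=\alpha$ and $K$ is a deterministic integer, so

$$f(x_K)\le f^*+\frac{\alpha m^2C^2+\epsilon}{2},\qquad K\le\Big\lfloor\frac{d_0^2}{\alpha\epsilon}\Big\rfloor.$$

For the randomized method with $M=1$, we have $t=\alpha/m$, so with probability 1

$$f(x_K)\le f^*+\frac{\alpha mC^2+\epsilon}{2},\qquad\text{and}\qquad E\{K\}\le\frac{md_0^2}{\alpha\epsilon}.$$

This proves the main theorem.

The other estimates follow by the same substitution. The stepsize $\alpha_k=R/(k+1)$ corresponds to $T=MR/m$. Eq. (6) means $\alpha_k=\gamma_ks_k/(mMC^2)$, which is the dynamic stepsize of [10] for either order. The table lists the corresponding propositions of [10]. An asterisk refers to a correction in Section 3.2.

| This paper | Cyclic, $M=m$ | Randomized |
|---|---|---|
| 2.1(a) | 2.1 | 3.1 ($M=1$), 3.7 |
| 2.2(a) | 2.3 | 3.3 ($M=1$) |
| 2.2(b) | 2.4 | 3.4\* ($M=1$) |
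| 2.3 | 2.8\* | 3.6\* ($M=1$) |
| 2.4(a), (b) | 2.10 | 3.9 |
| 2.4(c) | 2.11 | 3.10 |
| 2.5(a) | 2.13 | 3.12 |
| 2.5(b) | 2.15\* | |

In Proposition 3.7 of [10], we read the conditioning as being on the history at the start of the block.

The first target level procedure of [10] keeps $\delta_k\ge\delta$ provided that $\delta_0\ge\delta$, which its analysis tacitly assumes. For the cyclic method, Proposition 2.5(a) gives $K\le\overline K=\lfloor d_0^2/(\kappa\delta^2)\rfloor$, and hence

$$f^{\rm rec}_{\overline K}\le f^*+\max_{k\le\overline K}\delta_k.$$

In the randomized version $\delta_k$ is nonincreasing, so $f_K^{\rm rec}\le f^*+\delta_0$. These are the conclusions stated in [10].

The second procedure sets $f_k^{\rm lev}=r_k-\delta_k$, where $r_k$ is a reference value and $r_0=f(x_0)$. For $k\ge1$, it resets $r_k=f_k^{\rm rec}$ if $f(x_k)\le r_{k-1}-\delta_{k-1}/2$. Failing that, it resets $r_k$ and also halves $\delta_{k-1}$ if the sum of the $mC\alpha_j$ since the last reset exceeds a given $B$. No other changes are made. Thus $r_k\ge f_k^{\rm rec}$ and $f(x_k)\ge r_k-\delta_k/2$ for all $k$, as Proposition 2.5(b) requires.

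### 3.2 Corrections

Our statements differ from those of [10] in three places. In each, the original statement is false.

**Large constant stepsizes.** Proposition 3.4 of [10] omits the condition $2\mu t\le1$, although its cyclic counterpart includes it. Take $m=1$, $f(x)=|x|$, $X=[-1,1]$, $C=\mu=1$, $x_0=1/4$, and $\alpha=1$. Then $d_1^2=9/16$, whereas the stated bound is $7/16$.

**Diminishing stepsizes with $p>1$.** In the same example, take $\alpha_k=1/(k+1)$, so that $p=2$. Again $d_1^2=9/16$, whereas Propositions 2.8 and 3.6 of [10] give the bound $17/64$. Proposition 2.3 retains their asymptotic leading term $b/((p-1)k)$, and agrees with them exactly for $p\le1$.

**The second target level procedure.** Proposition 2.15 of [10] asserts that $f^{\rm rec}_{\overline K}\le f^*+\delta_0$, where $\overline K$ is the largest positive integer with

$$\sum_{k<\overline K}\gamma_k(2-\gamma_k)\delta_k^2\le G^2d_0^2.$$

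Proposition 2.5(b) proves this with $2G^2d_0^2$ on the right. We do not claim that the factor 2 is optimal, but it cannot be replaced by 1. Our example modifies the classical maximum of coordinates used for lower bounds (see Nemirovski and Yudin [12]).

Let $m=1$, $X=\Re^{1021}$, and $x=(w,v,\xi)\in\Re\times\Re^{20}\times\Re^{1000}$. With $c=\sqrt{1-1/4000}$, define

$$\ell_i(x)=cv_i+\frac1{2000}\sum_{j=1}^{1000}\xi_j,\qquad f(x)=\max\{0,\,w,\,\ell_1(x),\ldots,\ell_{20}(x),\,\xi_1,\ldots,\xi_{1000}\}.$$

Then $f^*=0$ and $0\in X^*$. The 1021 nonzero linear pieces have unit gradients with nonnegative entries. Take $C=\gamma_k=\delta_0=1$ and $B=1000$, and always use the gradient of a maximal piece. Start from $w=1.5$, $cv_i=0.55$, and $\xi_j=1.006$, so that

$$d_0^2\le\|x_0\|^2=2.25+6.05/c^2+1012.036<1021.$$

Until a reset occurs, the target level is $1/2$. Each step then lowers the selected piece to $1/2$ and raises no piece.

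The first step selects $w$. A step on some $\ell_i$ has length at most $0.553$, so twenty such steps leave every $\xi_j$ at least $1.006-20(0.553)/2000>1$. Meanwhile every unselected $\ell_i$ remains above $1.05$, and hence above every $\xi_j$. Therefore the twenty $\ell_i$ are selected next, followed by the thousand $\xi_j$, one at a time.

During these 1021 steps the function values exceed 1 and the stepsizes sum to less than $B$, so no reset occurs. Thus $\delta_k=1$ and $f(x_k)>f^*+\delta_0$ for all $k\le1020$. Since $d_0^2<1021$, we have $\overline K\le1020$, and the assertion fails.
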